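\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Simultaneous arc shutdowns in balanced networks:\\ an approximation threshold and three excluded minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some arcs of a capacitated network must each be shut down in one of $T$ time periods, and the aim is to lose as little flow as possible. Boland, Kalinowski, Kapoor and Kaur showed that shutting them all down simultaneously is optimal if the network is series-parallel and balanced, meaning that incoming and outgoing capacity agree at every non-terminal node. We ask how far this extends to other balanced networks, assuming that no arc enters the source or leaves the sink. If the network is acyclic and every path has at most $k$ arcs to be shut down, simultaneous shutdown loses at most $k-(k-1)/T$ times the minimum. Our main result is a matching lower bound: for $k\geqslant2$, $\varepsilon>0$ and every sufficiently large fixed $T$, it is NP-hard to approximate the minimum loss on such networks within $k-\varepsilon$. We also characterize, by three excluded minors, the digraphs on which simultaneous shutdown is optimal for all balanced instances. They can be recognized in polynomial time. Unless $\mathrm P=\mathrm{NP}$, they form the largest extension of the series-parallel digraphs that is closed under series and parallel composition and on which balanced instances can be solved in polynomial time.
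\end{abstract}

\section*{Introduction}

When one link of a supply chain is closed for maintenance, the links before and after it are partly idle, and it is natural to maintain them at the same time. Taken to its extreme, this rule puts every maintenance job into one period. The rule is most plausible when the network has no spare capacity, since then no shutdown is free. Even then it can fail. Consider the network $H_0$ in Figure~\ref{fig:minors} over two periods, with a job on each of the four dashed arcs. Closing all four together gives a throughput of 3 units. Closing one arc from $s$ to $v$ and one from $w$ to $t$ in each period gives 4 units. This paper determines on which digraphs such failures occur, how large they can be in acyclic networks, and whether an efficient algorithm can avoid them.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  nd/.style={circle,draw,inner sep=1pt,minimum size=5mm}]
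\foreach \j in {0,1,2}{
 \node[nd] (s\j) at (4.1*\j,0) {$s$};
 \node[nd] (v\j) at (4.1*\j+1.55,1.1) {$v$};
 \node[nd] (w\j) at (4.1*\j+1.55,-1.1) {$w$};
 \node[nd] (t\j) at (4.1*\j+3.1,0) {$t$};
 \node at (4.1*\j+1.55,-1.8) {$H_{\j}$};
 \draw[->] (v\j)--(w\j);}
\draw[->] (s0)--(w0); \draw[->] (v0)--(t0);
\draw[->,dashed] (s0) to[bend left=18] (v0);
\draw[->,dashed] (s0) to[bend right=18] (v0);
\draw[->,dashed] (w0) to[bend left=18] (t0);
\draw[->,dashed] (w0) to[bend right=18] (t0);
\draw[->] (s1)--node[below left]{2}(w1); \draw[->] (v1)--node[above right]{2}(t1);
\draw[->,dashed] (s1)--(v1); \draw[->,dashed] (w1)--(t1);
\draw[->,dashed] (w1) to[bend right=28] node[right]{2} (v1);
\draw[->] (s2)--node[below left]{3}(w2); \draw[->] (v2)--node[above right]{3}(t2);
\draw[->,dashed] (w2) to[bend right=28] node[right]{2} (v2);
\draw[->,dashed] (w2) to[bend left=28] node[left]{2} (v2);
\end{tikzpicture}
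\caption{Three balanced networks. Dashed arcs have jobs, and unlabelled arcs have capacity 1.}\label{fig:minors}
\end{figure}

We use the model of Boland, Kalinowski, Kapoor and Kaur~\cite{BKKK}. A network is a digraph $G=(V,A)$, possibly with parallel arcs, together with a source $s$, a sink $t$ and nonnegative integer capacities $u_a$. Nodes other than $s$ and $t$ are \emph{transhipment nodes}. We write $\delta^-(K)$ and $\delta^+(K)$ for the sets of arcs entering and leaving a node set $K$, and we put $u(X)=\sum_{a\in X}u_a$ and $[T]=\{1,\dots,T\}$. The network is \emph{balanced} if $u(\delta^-(v))=u(\delta^+(v))$ at every transhipment node $v$. Throughout, there are no loops, every node lies on an $s$-$t$ walk, and no arc enters $s$ or leaves $t$. Without the last convention any network could be made balanced by adding useless arcs.

Let $F$ be the maximum flow value, and for $X\subseteq A$ let $\lambda(X)$ be the amount by which this value drops when $X$ is deleted. An instance also specifies a time horizon $T\geqslant2$ and a set $J\subseteq A$ of \emph{job arcs}, each to be closed for one period. A schedule is a partition of $J$ into possibly empty sets $J_1,\dots,J_T$. Its \emph{loss} is $\sum_i\lambda(J_i)$, and its \emph{throughput} is $TF$ minus its loss. The problem is to find a schedule attaining
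\[
\Lambda=\min_{J_1,\dots,J_T}\ \sum_{i=1}^T\lambda(J_i).
\]
The \emph{simultaneous schedule} has $J_1=J$ and loss $\lambda(J)$.

The problem comes from maintenance planning for a coal supply chain~\cite{BKWZ}. Our starting point is Propositions 4--6 of~\cite{BKKK}. They state that the problem is strongly NP-hard on balanced networks, that the simultaneous schedule is optimal on balanced series-parallel networks, and that it always achieves a fraction $(T-1)/T$ of the optimal throughput. The last guarantee gives no approximation ratio for the loss, which is the part of the objective that the planner controls. Boland, Kalinowski and Kaur~\cite{BKK} later studied limits on the number of jobs per period, and gave approximation schemes for the throughput of series-parallel networks. Abed et al.~\cite{Abed} proved strong inapproximability results for maintaining $s$-$t$ connectivity. Their jobs have release dates and deadlines, which are absent here. We know of no earlier result on approximating the loss in balanced networks that are not series-parallel. Characterizations of network properties by forbidden substructures go back to Duffin~\cite{Duffin}. The closest to ours is that of Deligkas and Meir~\cite{DM}, who describe the acyclic digraphs of bounded serial-parallel width, a parameter introduced by Meir and Parkes~\cite{MP} for routing games.

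We prove the following results, all for balanced networks. (i) If the network is acyclic, and either has serial-parallel width at most $k$ or has at most $k$ job arcs on every path, then $\lambda(J)\leqslant(k-(k-1)/T)\Lambda$. Equality can be attained on every acyclic digraph of serial-parallel width $k$ after adding parallel arcs. (ii) For acyclic networks with at most $k\geqslant2$ job arcs on every path, and $T$ large enough in terms of $k$ and $\varepsilon$, approximating $\Lambda$ within $k-\varepsilon$ is NP-hard. So as $T$ grows, the simultaneous schedule has the best worst-case ratio of any polynomial time algorithm on this class, unless $\mathrm P=\mathrm{NP}$. (iii) The simultaneous schedule is optimal for all balanced instances on a digraph, acyclic or not, exactly when none of the digraphs in Figure~\ref{fig:minors} is a minor of it. This can be tested in polynomial time. (iv) Any other digraph, placed in series with a set of parallel arcs, gives an NP-hard problem already for $T=2$.

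Section~\ref{sec:width} proves (i), and Section~\ref{sec:hard} proves the main result (ii). Section~\ref{sec:general} contains (iii) and (iv) and does not depend on Section~\ref{sec:hard}. Section~\ref{sec:future} lists some open questions.

\section{Acyclic networks of bounded width}\label{sec:width}

A \emph{cut} is a set of arcs meeting every $s$-$t$ path. It is \emph{minimal} if no proper subset is a cut. For a cut $C$, let $S_C$ be the set of nodes reachable from $s$ in $G-C$, and $W_C$ the set of nodes that reach $t$ in $G-C$. The cut is minimal exactly when all its arcs lead from $S_C$ to $W_C$, and then $C=\delta^+(S_C)=\delta^-(W_C)$.

In a balanced network $u$ is itself a flow, of value $F$. This gives two ways to compute the loss. A \emph{cover} of $X\subseteq A$ is an $s$-$t$ flow $g$ with $0\leqslant g\leqslant u$ and $g_a=u_a$ for all $a\in X$.

\begin{lemma}\label{lem:cover}
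In a balanced network, $\lambda(X)$ is the minimum value of a cover of $X$. Moreover, every minimal cut $C$ satisfies
\begin{equation}\label{eq:cut}
\lambda(X)\geqslant u(C\cap X)-u(\delta^-(S_C)),
\end{equation}
with equality if $C$ minimizes $u(C\setminus X)$.
\end{lemma}
\begin{proof}
A vector $f$ is a feasible flow vanishing on $X$ if and only if $u-f$ is a cover of $X$, and the two values add up to $F$. The second statement follows from $u(C)=F+u(\delta^-(S_C))$ and the max-flow min-cut theorem.
\end{proof}

The \emph{serial-parallel width} of an acyclic digraph is the maximum of $|P\cap C|$ over $s$-$t$ paths $P$ and minimal cuts $C$. It equals 1 exactly for series-parallel digraphs~\cite[Theorem~27]{DM}. We define the \emph{width of an instance} as the maximum of $|P\cap C\cap J|$. This is at most the serial-parallel width, and at most the largest number of job arcs on a path.

\begin{proposition}\label{prop:upper}
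For a balanced acyclic instance of width at most $k$, where $k\geqslant1$,
\[
\lambda(J)\leqslant\Bigl(k-\frac{k-1}{T}\Bigr)\Lambda,
\]
and the simultaneous schedule achieves at least a fraction $\frac{T-1}{T}+\frac1{kT}$ of the optimal throughput.
\end{proposition}
\begin{proof}
Let $J_1,\dots,J_T$ be an optimal schedule and $C$ a minimal cut minimizing $u(C\setminus J)$. Put $w_i=u(C\cap J_i)$, $\beta=u(\delta^-(S_C))$ and $\rho=k-(k-1)/T$. A minimum cover of $J_i$ is a sum of flows on $s$-$t$ paths, each of which meets $C\cap J_i$ at most $k$ times. Hence $w_i\leqslant k\lambda(J_i)$. By~\eqref{eq:cut}, $\beta\geqslant w_i-\lambda(J_i)$ for every $i$. Averaging these $T$ inequalities gives
\[
\lambda(J)=\sum_{i=1}^Tw_i-\beta\leqslant\sum_{i=1}^T\frac{(T-1)w_i+\lambda(J_i)}{T}\leqslant\rho\Lambda .
\]
Let $\tilde z$ and $z^*$ be the simultaneous and the optimal throughput. Then $z^*-\tilde z\leqslant(1-1/\rho)\lambda(J)$, and $\tilde z\geqslant(T-1)\lambda(J)$ because $\lambda(J)\leqslant F$. Therefore
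\[
z^*\leqslant\frac{T-1/\rho}{T-1}\,\tilde z=\frac k\rho\,\tilde z,
\qquad\text{where}\qquad \frac\rho k=\frac{T-1}T+\frac1{kT}.\qedhere
\]
\end{proof}

For $k=1$ this contains the result of~\cite{BKKK} on balanced series-parallel networks, and as $k$ grows the throughput guarantee tends to the ratio $(T-1)/T$ from that paper. Once parallel arcs may be added, the serial-parallel width alone determines the worst case.

\begin{proposition}\label{prop:tight}
Let $G$ be acyclic with serial-parallel width $k$, and let $T\geqslant2$. After $k$ suitable arcs of $G$ are replaced by $T$ parallel copies each, there is a balanced instance of width at most $k$ for which both bounds in Proposition~\ref{prop:upper} are attained.
\end{proposition}
\begin{proof}
Take a path $P$ and a minimal cut $C$ with $P\cap C=\{a_1,\dots,a_k\}$. For each $h\in[k]$ take an $s$-$t$ path $P_h$ that meets $C$ only in $a_h$. Let $u$ be the flow that sends one unit along $P$ and $T-1$ units along each $P_h$. Then $F=k(T-1)+1$, each $a_h$ has capacity $T$, and the other arcs of $C$ have capacity 0. Replace each $a_h$ by $T$ parallel job arcs of capacity 1.

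The simultaneous schedule loses $F$. If one copy of each $a_h$ is closed in each period, then one unit along $P$ is a cover in every period, so $\Lambda\leqslant T$. Since $F/T=k-(k-1)/T$, Proposition~\ref{prop:upper} gives $\Lambda=T$. The ratio of the throughputs is $(T-1)F/(TF-T)=F/(kT)$, as required.
\end{proof}

\begin{remark}
If either balance or acyclicity is dropped, no finite ratio for the loss can be achieved in polynomial time unless $\mathrm P=\mathrm{NP}$, even with one job arc per path. Take a \textsc{Partition} instance $d_1,\dots,d_n$ with sum $2B$ (see~\cite{GJ}), and let $T=2$. Use job arcs of capacities $d_1,\dots,d_n$ from $w$ to $v$, and arcs $(s,w)$ and $(v,t)$ of capacity $B$ without jobs. Then $\Lambda=0$ if and only if the numbers split into two parts of sum $B$. Adding an arc $(v,w)$ of capacity $B$ makes the network balanced and does not change $\Lambda$.
\end{remark}

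\section{Acyclic networks with at most $k$ jobs on every path}\label{sec:hard}

The instances in Proposition~\ref{prop:tight} are easy to solve. We now construct instances with almost the same gap in which a good schedule is hard to find.

We use two published results. Feige, Halld\'orsson, Kortsarz and Srinivasan~\cite[Proposition~15]{FHKS} proved that for some $\xi>0$ it is NP-hard to distinguish two kinds of 5-regular graphs $\Gamma=(U,E)$. In a \emph{YES instance} there is a proper 3-colouring. In a \emph{NO instance} every 3-colouring leaves at least a fraction $\xi$ of the edges monochromatic.

A \emph{label} of a tuple $e\in E^r$ is a tuple $\alpha$ in which $\alpha_h$ assigns two different colours from $[3]$ to the ends of $e_h$. So $e$ has $6^r$ labels. In the \emph{$r$-fold game}, $e\in E^r$ is chosen uniformly at random, and an end $x_h$ of each $e_h$ is chosen uniformly and independently. One player sees $e$ and names a label $\alpha$. The other sees $x=(x_1,\dots,x_r)$ and names $r$ colours. They win if the $h$-th colour is $\alpha_h(x_h)$ for all $h$. On a NO instance the 1-fold game is won with probability at most $1-\xi/2$. Raz's parallel repetition theorem~\cite{Raz} therefore gives a constant $\gamma<1$ such that, on every NO instance and for every $r$, the $r$-fold game is won with probability at most $\gamma^r$, even with shared randomness.

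Both results are stated in this form by Chuzhoy, Kim and Nimavat~\cite[Section~2]{CKN}. Like them, we use the fact that a proper colouring yields $6^r$ winning strategies which partition the labels. We package the game as follows. A \emph{link system of degree $D$} consists of a set $I$ of \emph{items} and a family of \emph{links}, with repetitions allowed. A link is a pair $(X,Y)$ of nonempty subsets of $I$ with $|X|=|Y|$. Every item lies in the first set of exactly $D$ links and in the second set of exactly $D$ links.

\begin{lemma}\label{lem:links}
For all positive integers $\Delta$ and $L$ there are integers $M$ and $D$, and a polynomial time algorithm that turns $\Gamma$ into a link system of degree $D$, with sets of size at most $M$ and the following properties.
\begin{enumerate}
\item[(a)] For a YES instance there is a map $\chi:I\to[M]$ such that, for every link $(X,Y)$, $\chi$ is injective on $X$ and on $Y$, and $\chi(X)=\chi(Y)$.
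\item[(b)] For a NO instance, let $\chi$ assign an arbitrary integer to each item, and let $\psi$ assign a set of at most $\Delta$ integers to each item. Then, with $\psi(Y)=\bigcup_{y\in Y}\psi(y)$,
\[
\sum_{\text{links }(X,Y)}|\chi(X)\cap\psi(Y)|\leqslant\frac4L\,D|I|.
\]
\end{enumerate}
\end{lemma}

The integers will be time periods. A period used for many labels of the same tuple is counted only once per link, and a period used for few labels yields a strategy for the game. Neither argument handles the sizes in between. We therefore use links at $L$ different scales, chosen so that any given size is in between for at most one scale.

\begin{proof}
Put $r_0=0$ and $m_1=1$. For $j=1,\dots,L$ choose an integer $r_j>r_{j-1}$ with
\begin{equation}\label{eq:scales}
2\Delta^2L^2m_j^3\,\gamma^{r_j}\leqslant1,
\end{equation}
and put $m_{j+1}=L\cdot3^{r_j}$. Then $m_1<\dots<m_{L+1}$. Let $r=r_L$, $M=6^r$ and $D=L\cdot10^r$.

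The items are the pairs $(e,\alpha)$ with $e\in E^r$ and $\alpha$ a label of $e$. A \emph{test} is a tuple $\tau=(j,x,e,e')$ with $j\in[L]$, $x\in U^r$ and $e,e'\in E^r$, such that $x_h$ is an end of both $e_h$ and $e'_h$ for all $h\in[r]$. As $\Gamma$ is 5-regular, every element of $E^r$ occurs as $e$ in $D$ tests and as $e'$ in $D$ tests. In particular there are $D|I|/M$ tests. For each test and each $\kappa\in[3]^{r_j}$ we create the link
\begin{align*}
X&=\{(e,\alpha):\alpha_h(x_h)=\kappa_h\text{ for all }h\leqslant r_j\},\\
Y&=\{(e',\alpha'):\alpha'_h(x_h)=\kappa_h\text{ for all }h\leqslant r_j\}.
\end{align*}
Both sets have size $M/3^{r_j}$. For a fixed test the sets $X$ partition the items with first entry $e$, and the sets $Y$ partition those with first entry $e'$. So the system has degree $D$.

(a) Let $\varphi$ be a proper colouring. For each item $(e,\alpha)$ there is a unique $r$-tuple $\sigma$ of permutations of $[3]$ such that $\alpha_h=\sigma_h\circ\varphi$ on the ends of $e_h$ for all $h$. Identify these $6^r$ tuples with $[M]$ and put $\chi(e,\alpha)=\sigma$. For fixed $e$ this is a bijection. Both $\chi(X)$ and $\chi(Y)$ consist of the tuples $\sigma$ with $\sigma_h(\varphi(x_h))=\kappa_h$ for all $h\leqslant r_j$.

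(b) For an integer $i$ let
\[
R_i(e)=\{\alpha:\chi(e,\alpha)=i\},\qquad R'_i(e')=\{\alpha':i\in\psi(e',\alpha')\}.
\]
Given a test $\tau=(j,x,e,e')$, write $n_i=|R_i(e)|$ and $n'_i=|R'_i(e')|$, and let $o_i$ be the number of links of $\tau$ with $i\in\chi(X)\cap\psi(Y)$. Then
\[
\sum_in_i=M,\qquad\sum_in'_i\leqslant\Delta M,\qquad o_i\leqslant\min\{n_i,3^{r_j}\}.
\]
We must show that $\sum_io_i$ has expectation at most $4M/L$ for a uniformly random test. We split the sum into four parts and bound the expectation of each by $M/L$.
\begin{description}
\item[Case 1.] $n_i>m_{j+1}$. Here $o_i\leqslant3^{r_j}<n_i/L$, so these terms add up to at most $M/L$.
\item[Case 2.] $m_j<n_i\leqslant m_{j+1}$. For fixed $e$ and $i$ this holds for at most one $j$. Since $j$ is uniform and independent of $e$, and $o_i\leqslant n_i$, the expected contribution is at most $M/L$.
\item[Case 3.] $n_i\leqslant m_j$ and $n'_i>\Delta Lm_j$. Here $o_i\leqslant m_j<n'_i/(\Delta L)$, so these terms add up to at most $M/L$.
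\item[Case 4.] $n_i\leqslant m_j$ and $n'_i\leqslant\Delta Lm_j$. Let $b(\tau)$ be the number of such $i$ with $o_i>0$. The contribution is at most $m_jb(\tau)$.
\end{description}
To bound $b(\tau)$, fix $j$ and consider the following strategy for the $r_j$-fold game. The players extend their questions to length $r$ with shared random pairs $(e_h,x_h)$ for $h>r_j$. The second player then chooses a uniformly random edge $e'_h$ at $x_h$ for every $h\in[r]$. This produces a uniformly random test $\tau$ with first entry $j$.

As in min-wise hashing~\cite{Broder}, the players also share a random ordering of the integers used by $\chi$ and $\psi$. The first player takes the earliest $i$ with $R_i(e)\neq\varnothing$, picks $\alpha\in R_i(e)$ uniformly, and names its first $r_j$ entries. The second takes the earliest $i$ with $R'_i(e')\neq\varnothing$, picks $\alpha'\in R'_i(e')$ uniformly, and names $\alpha'_h(x_h)$ for $h\leqslant r_j$. If there is no such $i$, the second player answers arbitrarily.

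For a given test, at most $2\Delta M$ integers have $n_i+n'_i>0$. Each $i$ counted by $b(\tau)$ is the earliest of them with probability at least $1/(2\Delta M)$, and these events are disjoint. In such an event both players take $i$. Since $o_i>0$, they then win with probability at least $1/(n_in'_i)\geqslant1/(\Delta Lm_j^2)$. Hence
\[
\frac{\mathbb E[\,b(\tau)\mid j\,]}{2\Delta^2Lm_j^2M}\leqslant\gamma^{r_j},
\]
and~\eqref{eq:scales} gives $m_j\,\mathbb E[\,b(\tau)\mid j\,]\leqslant M/L$.
\end{proof}

We join $k$ layers of job arcs by $k-1$ link systems. A path in a cover may pass through open job arcs before it meets the next closed one, so it is not enough to control consecutive layers. The set-valued map $\psi$ deals with this. To keep its sets small, each link system acts on its own coordinate of a product, and the parameters are chosen from the last layer backwards.

\begin{proposition}\label{prop:hard}
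For every integer $k\geqslant2$ and every $\varepsilon\in(0,1)$ there is a $T_0$ such that the following holds for every fixed $T\geqslant T_0$. On balanced acyclic networks with at most $k$ job arcs on every path, it is NP-hard to approximate the minimum loss within a factor $k-\varepsilon$. It is also NP-hard to achieve a fraction $\frac{T-1}T+\frac{1+\varepsilon}{kT}$ of the optimal throughput. Both statements hold with capacities bounded in terms of $k$ and $\varepsilon$.
\end{proposition}
\begin{proof}
We reduce from the colouring problem above. Fix an integer $L>4(k-1)/\varepsilon$ and put $\Delta_{k-1}=1$. For $\ell=k-1,\dots,1$, apply Lemma~\ref{lem:links} with $\Delta_\ell$ and $L$ to obtain a link system on a set $I_\ell$ with constants $M_\ell$ and $D_\ell$, and put
\[
\Delta_{\ell-1}=1+D_\ell M_\ell\Delta_\ell.
\]
Let $I=I_1\times\dots\times I_{k-1}$ and
\[
T_0=\prod_\ell M_\ell,\qquad D=\prod_\ell D_\ell,\qquad c_\ell=D/D_\ell,\qquad Q=D|I|.
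\]
An \emph{$\ell$-link} is a pair $(X,Y)$ of subsets of $I$ obtained from a link of the $\ell$-th system by fixing all other coordinates, to the same values in $X$ and in $Y$. The $\ell$-links form a link system of degree $D_\ell$ on $I$.

\emph{The network.} For $\ell\in[k]$ and $y\in I$ create a job arc $a(\ell,y)$ of capacity $D$. Its tail is $s$ if $\ell=1$, and its head is $t$ if $\ell=k$. All other ends of job arcs are distinct new nodes. For each $\ell$-link $(X,Y)$ create two nodes $v,w$ and the following arcs without jobs:
\begin{itemize}
\item an arc of capacity $c_\ell$ from the head of $a(\ell,y)$ to $v$, for each $y\in X$;
\item an arc $(v,w)$ of capacity $c_\ell$, called the \emph{bridge} of the link;
\item an arc of capacity $c_\ell$ from $w$ to the tail of $a(\ell+1,y)$, for each $y\in Y$;
\item arcs $(v,t)$ and $(s,w)$ of capacity $(|X|-1)c_\ell$.
\end{itemize}
The network is balanced because $D_\ell c_\ell=D$ and $|X|=|Y|$. It is acyclic, every path has at most $k$ job arcs, the capacities are bounded, and the size is polynomial. The arcs $(s,w)$ of the $\ell$-links have total capacity at most $Q$, so $F\leqslant kQ$.

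A job arc in layer $\ell$ leads to at most $D_\ell M_\ell$ job arcs in layer $\ell+1$. By backward induction, at most $\Delta_\ell$ job arcs can be reached from the tail of $a(\ell+1,y)$, including that arc itself.

\emph{YES instances.} Take the product $\chi:I\to[T_0]$ of the maps from Lemma~\ref{lem:links}(a). For every $\ell$-link $(X,Y)$ it is injective on $X$ and on $Y$, and $\chi(X)=\chi(Y)$. Close $a(\ell,y)$ in period $\chi(y)$.

To cover $J_i$, put $D$ units on each of its arcs. For each $\ell$-link with $i\in\chi(X)$, send $c_\ell$ units over the bridge, from the unique arc of $J_i$ on the $X$ side to the unique one on the $Y$ side. Flow is conserved at the ends of the job arcs because the degree is $D_\ell$. This cover has value $D|\chi^{-1}(i)|$, so $\Lambda\leqslant Q$.

\emph{NO instances.} Take any schedule, with any number of periods. Let $\chi_\ell(y)$ be the period of $a(\ell,y)$. Let $\psi_\ell(y)$ be the set of periods of the job arcs reachable from the tail of $a(\ell+1,y)$, so that $|\psi_\ell(y)|\leqslant\Delta_\ell$. Let $B_i$ be the set of bridges of those $\ell$-links $(X,Y)$, over all $\ell$, for which $i\in\chi_\ell(X)\cap\psi_\ell(Y)$.

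Let $P$ be an $s$-$t$ path. After each arc of $P\cap J_i$ except the last, $P$ goes to the node $v$ of a link and crosses its bridge. This bridge belongs to $B_i$, since $P$ later meets $J_i$ again. Thus $|P\cap J_i|\leqslant1+|P\cap B_i|$. Summing over a path decomposition of a minimum cover of $J_i$ gives
\[
u(J_i)\leqslant\lambda(J_i)+u(B_i).
\]
Applying Lemma~\ref{lem:links}(b) for each $\ell$ and each choice of the other coordinates, we get
\[
\sum_iu(B_i)\leqslant\sum_{\ell=1}^{k-1}c_\ell\cdot\frac4L\,D_\ell|I|=\frac{4(k-1)}{L}\,Q<\varepsilon Q.
\]
Since $u(J)=kQ$, it follows that $\Lambda>(k-\varepsilon)Q$.

This proves the statement about the loss. The optimal throughput is at least $TF-Q$ for YES instances and less than $TF-(k-\varepsilon)Q$ for NO instances. As $F\leqslant kQ$, the ratio of these two numbers satisfies
\[
\frac{TF-(k-\varepsilon)Q}{TF-Q}\leqslant1-\frac{k-1-\varepsilon}{kT}=\frac{T-1}T+\frac{1+\varepsilon}{kT}.\qedhere
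\]
\end{proof}

\section{General networks}\label{sec:general}

We now allow directed cycles. Call a digraph \emph{synchronous} if the simultaneous schedule is optimal for all balanced capacities, all $J$ and all $T$. Equivalently, $\lambda(X\cup Y)\leqslant\lambda(X)+\lambda(Y)$ for all balanced capacities and all $X,Y\subseteq A$.

A \emph{minor} of $G$ is obtained by a sequence of the following operations, discarding any loops that arise:
\begin{itemize}
\item deleting an arc or a transhipment node;
\item contracting an arc that is the only arc entering, or the only arc leaving, a transhipment node (if the other end is a terminal, the merged node is that terminal);
\item contracting a directed cycle.
\end{itemize}
The second operation is the butterfly contraction of~\cite{JRST}, also used in~\cite{DM}. Intermediate digraphs may have nodes that lie on no $s$-$t$ walk.

\begin{lemma}\label{lem:lift}
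Let $H$ be a minor of $G$. Any balanced capacities on $H$ extend to balanced capacities on $G$ such that $G-X$ and $H-X$ have the same maximum flow value for every set $X$ of arcs of $H$. In particular, minors of synchronous digraphs are synchronous.
\end{lemma}
\begin{proof}
It suffices to treat one operation. Deleted arcs and discarded loops get capacity 0. Then feasible flows in $G$ restrict to feasible flows in $H$, and we must arrange the converse.

If the contracted arc is the only arc entering $v$, give it the total capacity leaving $v$. Every feasible flow in $H$ extends by the same rule. The case of a single leaving arc is symmetric.

Suppose a cycle is contracted, and let $\omega$ be the sum of all capacities in $H$. The imbalances that a feasible flow of $H$ creates at the nodes of the cycle add up to zero. They can therefore be removed by putting at most $\omega$ units on each arc of the cycle. Extend the capacities in this way, and then add $\omega$ on every arc of the cycle.
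\end{proof}

For $j\in\{0,1,2\}$, the network $H_j$ of Figure~\ref{fig:minors} has nodes $s,v,w,t$. Its job arcs are $j$ arcs $(w,v)$ of capacity 2, together with $2-j$ arcs $(s,v)$ and $2-j$ arcs $(w,t)$ of capacity 1. Its other arcs are $(v,w)$ of capacity 1, and $(s,w)$ and $(v,t)$ of capacity $1+j$. It is balanced, with $F=3$.

\begin{lemma}\label{lem:obstructions}
In $H_j$ with $T=2$, the simultaneous schedule loses 3 and the minimum loss is 2. Every optimal schedule loses exactly 1 in each period.
\end{lemma}
\begin{proof}
The job set is the minimal cut $\delta^+(\{s,w\})$, so $\lambda(J)=3$. Every nonempty $X\subseteq J$ has $\lambda(X)\geqslant1$. This is clear if $X$ contains an arc at a terminal, and otherwise it follows from~\eqref{eq:cut}. Finally, $J$ splits into two sets, each of which is either a pair of arcs $(s,v),(w,t)$ or a single arc $(w,v)$. One unit along the path $s,v,w,t$ covers a set of the first kind. One unit along the walk $s,w,v,w,v,t$ covers a set of the second kind.
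\end{proof}

To show that there are no other obstructions, we shift a cut until no arc crosses it backwards. Let $C$ be a minimal cut. A \emph{return arc} of $C$ is an arc with tail outside $S_C$ and head outside $W_C$. Every other arc lies in $C$, inside $S_C$ or inside $W_C$.

For $p\in W_C$, let $K^-(p)$ be the set of nodes that reach $p$ inside $W_C$. All arcs entering $K^-(p)$ belong to $C$, and there is at least one. For $q\in S_C$, let $K^+(q)$ be the set of nodes reachable from $q$ inside $S_C$. All arcs leaving $K^+(q)$ belong to $C$, and there is at least one. We call $C$ \emph{tangled} if there is a path of return arcs from some $p\in W_C$ to some $q\in S_C$ such that at least two arcs enter $K^-(p)$ and at least two arcs leave $K^+(q)$.

\begin{lemma}\label{lem:shift}
Let $C$ be a minimal cut that has a return arc and is not tangled. Then there are a minimal cut $C'$ with fewer return arcs, an arc $z\in C$ and a set $K$ of transhipment nodes such that
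\begin{gather*}
K\subseteq W_C,\qquad\delta^-(K)=\{z\},\qquad C'\subseteq(C\setminus\{z\})\cup\delta^+(K),\\
S_{C'}\supseteq S_C,\qquad W_{C'}=W_C\setminus K,
\end{gather*}
or such that these relations hold after reversing all arcs and exchanging $s$ and $t$.
\end{lemma}
\begin{proof}
Take an $s$-$t$ walk through a return arc. Every arc at a node outside $S_C\cup W_C$ is a return arc, so the walk contains a path of return arcs from some $p\in W_C$ to some $q\in S_C$. Since $C$ is not tangled, by symmetry we may assume that $K=K^-(p)$ is entered by a single arc $z$. As $p\neq t$ and no arc leaves $t$, we have $t\notin K$.

Let $C'=\delta^-(W_C\setminus K)$. This cut consists of $C\setminus\{z\}$ and the arcs from $K$ to $W_C\setminus K$. No arc leads from $W_C\setminus K$ to $K$, so $W_{C'}=W_C\setminus K$. Every node of $K$ is reachable inside $K$ from the head of $z$, so $S_{C'}\supseteq S_C\cup K$. Hence $C'$ is minimal.

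An arc with head in $K$ has its tail in $S_{C'}$. It follows that every return arc of $C'$ is a return arc of $C$. The first arc of the path from $p$ to $q$ is no longer a return arc.
\end{proof}

\begin{proposition}\label{prop:minors}
The following are equivalent.
\begin{enumerate}
\item[(a)] $G$ is synchronous.
\item[(b)] None of the digraphs $H_0$, $H_1$, $H_2$ is a minor of $G$.
\item[(c)] No minimal cut of $G$ is tangled.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:lift} and~\ref{lem:obstructions} show that (a) implies (b).

To see that (b) implies (c), let $C$ be tangled, with a path from $p$ to $q$ as in the definition. Delete all other return arcs and the nodes that become isolated, and contract the path to one arc $(p,q)$. This is now the only arc entering $S_C$ and the only arc leaving $W_C$.

Put $K=K^+(q)$ and note that $s\notin K$. A path from $s$ to $q$ inside $S_C$ enters $K$ by some arc $d$. The head of $d$ and $q$ reach each other inside $K$, so after contracting cycles in $K$ we may assume that they coincide. Of the arcs inside $S_C$ keep only $d$, an out-tree rooted at $q$ spanning $K$, and an out-tree rooted at $s$ spanning $S_C\setminus K$. The second tree exists because no arc leads from $K$ to $S_C\setminus K$. Each tree arc is the only arc entering its head, so we may contract both trees. This turns $S_C$ into two nodes $s,w$ joined by an arc $(s,w)$, and at least two arcs of $C$ leave $w$.

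In the same way $W_C$ becomes two nodes $v,t$ joined by an arc $(v,t)$, and at least two arcs of $C$ enter $v$. The arc $(p,q)$ has become $(v,w)$, and every arc of $C$ leads from $\{s,w\}$ to $\{v,t\}$. If two of them lead from $w$ to $v$, the digraph contains $H_2$. If exactly $j<2$ do, it contains $H_j$.

Now assume (c), and take balanced capacities and a schedule $J_1,\dots,J_T$. Let $J_i^*\supseteq J_i$ be the set of arcs of $G$ that lie on no $s$-$t$ walk avoiding $J_i$. Then $\lambda(J_i^*)=\lambda(J_i)$. Put $J^*=\bigcup_iJ_i^*$. Among the minimal cuts minimizing $u(C\setminus J^*)$, choose $C$ with the fewest return arcs.

Suppose $C$ has a return arc, and apply Lemma~\ref{lem:shift}. By symmetry we may assume its first alternative. If $z\in J_i^*$ for some $i$, then $\delta^+(K)\subseteq J_i^*$, because every walk from $s$ into $K$ uses $z$. If $z\notin J^*$, we use that $u(\delta^+(K))=u_z$ by balance. In both cases $u(C'\setminus J^*)\leqslant u(C\setminus J^*)$, contradicting the choice of $C$.

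So $C$ has no return arc, and $\delta^-(S_C)=\varnothing$. Lemma~\ref{lem:cover} now gives
\[
\lambda(J)\leqslant\lambda(J^*)=u(C\cap J^*)\leqslant\sum_{i=1}^Tu(C\cap J_i^*)\leqslant\sum_{i=1}^T\lambda(J_i^*)=\sum_{i=1}^T\lambda(J_i).\qedhere
\]
\end{proof}

Minors of acyclic digraphs are acyclic, so for them $H_0$ is the only obstruction. It is the digraph of the \textsc{3-Partition} reduction in~\cite[Proposition~4]{BKKK}, with each of its two sets of parallel arcs reduced to two arcs.

Next we describe the synchronous digraphs explicitly. We need one more consequence of Lemma~\ref{lem:shift}.

\begin{lemma}\label{lem:disjoint}
Let $G$ be synchronous, and let $x$ and $y$ be transhipment nodes with arcs $(s,x)$ and $(y,t)$. Suppose that $x$ reaches $y$, and that there are node-disjoint paths from $s$ to $y$ and from $x$ to $t$. Then some set $K$ of transhipment nodes contains exactly one of $x$ and $y$, and satisfies $\delta^-(K)=\{(s,x)\}$ or $\delta^+(K)=\{(y,t)\}$.
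\end{lemma}
\begin{proof}
Let $W$ be the set of nodes that reach $t$ while avoiding the given $s$-$y$ path. Let $S$ be the set of nodes reachable from $s$ while avoiding $W$. Every arc leaving $S$ ends in $W$, so $C=\delta^+(S)$ is a minimal cut with $y\in S_C$ and $x\in W_C$. Among all minimal cuts with these two properties, take one with the fewest return arcs. It has a return arc because $x$ reaches $y$. In the first alternative of Lemma~\ref{lem:shift} we have $y\notin K$, and the choice of the cut forces $x\in K$, so $z=(s,x)$. The second alternative is symmetric.
\end{proof}

\emph{Bundling at the source} takes a nonempty set of arcs leaving $s$, moves their tails to a new node $x$, and adds an arc $(s,x)$. Bundling at the sink is symmetric. The \emph{entries} and \emph{exits} of a strong component $Z$ are the heads of the arcs in $\delta^-(Z)$ and the tails of the arcs in $\delta^+(Z)$. We call $Z$ a \emph{hub} if it has a node $m$, its \emph{centre}, with two properties:
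\begin{itemize}
\item every path from an entry to an exit contains $m$;
\item there is exactly one path from each entry to $m$, and exactly one from $m$ to each exit.
\end{itemize}
A component with one node is a hub. The \emph{condensation} of $G$ is obtained by contracting each strong component and keeping parallel arcs.

\begin{proposition}\label{prop:structure}
A digraph is synchronous if and only if all its strong components are hubs and its condensation can be built from single arcs by series composition, parallel composition and bundling. This can be tested in polynomial time.
\end{proposition}
\begin{proof}
\emph{Sufficiency.} In a balanced series composition, $\lambda$ is the maximum of the loss functions of the two parts. In a parallel composition it is their sum. Both operations preserve subadditivity, as in~\cite[Proposition~5]{BKKK}.

Suppose $G$ arises from $G'$ by bundling at the source, with new arc $z=(s,x)$. For $X\subseteq A$ obtain $X'$ by replacing $z$, if present, by $\delta^+(x)$. Since $u_z=u(\delta^+(x))$, we have $\lambda_G(X)=\lambda_{G'}(X')$. The map $X\mapsto X'$ preserves unions, so $G$ is synchronous if $G'$ is. The same holds at the sink.

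Now let all strong components of $G$ be hubs, and let $G'$ be the condensation. Balanced capacities $u$ on $G$ restrict to balanced capacities $u'$ on $G'$. For an arc $a$ of $G'$, let $P_a$ be the unique path of $G$ through $a$ that joins the centres of the two components at its ends. Every $s$-$t$ path of $G$ is a concatenation of such paths. For a flow $f$ in $G'$, sending $f_a$ units along each $P_a$ gives a flow $\hat f$ of the same value in $G$. In a decomposition of $u$ into $s$-$t$ paths and cycles, the cycles use no arc of $G'$, so the paths add up to $\widehat{u'}$. Hence $f\leqslant u'$ implies $\hat f\leqslant\widehat{u'}\leqslant u$. It follows that $\lambda_G(X)=\lambda_{G'}(X')$ for $X'=\{a:P_a\cap X\neq\varnothing\}$. Again $X\mapsto X'$ preserves unions.

\emph{Necessity: strong components.} Let $G$ be synchronous and let $Z$ be a strong component with at least two nodes. Let $G_Z$ consist of $Z$, its entering arcs with their tails moved to $s$, and its leaving arcs with their heads moved to $t$. This is a minor of $G$. Indeed, the nodes outside $Z$ that reach $Z$ are spanned by an out-tree from $s$, and those reachable from $Z$ by a disjoint in-tree to $t$. We delete what is not needed and contract the two trees.

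Suppose $Z$ contains two node-disjoint paths from entries to exits. Apply Lemma~\ref{lem:disjoint} in $G_Z$ to the first node $x$ of one and the last node $y$ of the other. The resulting set $K$ contradicts the strong connectivity of $Z$. So by Menger's theorem some node $m$ lies on all paths from entries to exits.

Suppose an entry $x$ has two paths to $m$; the case of an exit is symmetric. Append to both a path from $m$ to an exit $y$. No node is repeated, since otherwise $m$ could be avoided. In $G_Z$ delete all arcs at the terminals except one arc $(s,x)$ and one arc $(y,t)$. We now have two different $s$-$t$ paths $P$ and $P'$. One unit along $P$, plus one unit along a cycle through each arc of $Z$, gives positive balanced capacities with $F=1$. Choose $z\in P\setminus P'$. The arcs outside $P$ together with $z$ form a cut, and a minimal cut $C$ inside it contains both $z$ and an arc of $P'$. Thus $|C|\geqslant2$ and $\lambda(C)=1$, while $\lambda$ vanishes on all proper subsets of $C$. This contradicts subadditivity, so $Z$ is a hub.

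\emph{Necessity: the condensation.} The condensation is a minor, so we may assume that $G$ is acyclic, with at least two arcs. If $G$ arises from smaller digraphs by one of the three operations, these are minors of $G$ and induction applies. Suppose it does not. Then there is no arc $(s,t)$, the digraph $G-\{s,t\}$ is weakly connected, and no transhipment node lies on all $s$-$t$ paths.

Call the interior of an $s$-$t$ path a \emph{route}. We claim that if a node of a route $R$ reaches a node of a route $R'$, then $R$ and $R'$ share a node. Otherwise Lemma~\ref{lem:disjoint} applies to the first node $x$ of $R$ and the last node $y$ of $R'$. By symmetry assume $\delta^-(K)=\{(s,x)\}$. Then $x$ reaches all of $K$, so by acyclicity $(s,x)$ is the only arc entering $x$. But then $G$ arises by bundling, which proves the claim.

If two routes both meet a third, the third contains a path from one to the other, so they meet each other. Thus meeting is an equivalence relation on routes. Every node and arc of the weakly connected digraph $G-\{s,t\}$ lies on a route, so there is only one equivalence class. By Menger's theorem some node lies on all routes, a contradiction.

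\emph{Recognition.} In each strong component try every node as the centre. Both conditions are reachability tests, because a path is the only one between its ends exactly when deleting any one of its arcs separates them. Then decompose the condensation by undoing any of the three operations for as long as possible. The order does not matter, since at each step the digraph is synchronous if and only if its parts are.
\end{proof}

\begin{example}
Start with parallel arcs from $s$ to $t$ and bundle repeatedly at both terminals. This shows that an out-tree whose leaves are matched in any way to the leaves of an in-tree is synchronous. Starting with three parallel arcs, and bundling the first two at the source and the last two at the sink, gives the Wheatstone bridge. So synchronous digraphs need not be series-parallel.
\end{example}

Finally, any one digraph outside this class leads to a hard problem.

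\begin{proposition}\label{prop:outside}
Let $G$ be a fixed digraph that is not synchronous. For $T=2$, the problem is NP-hard on balanced networks that consist of $G$ in series with a set of parallel arcs.
\end{proposition}
\begin{proof}
Let $d_1,\dots,d_n$ be a \textsc{Partition} instance with sum $2B$. By Proposition~\ref{prop:minors}, $G$ has a minor $H_j$. Multiply the capacities of $H_j$ by $B$, extend them to $G$ by Lemma~\ref{lem:lift}, and keep the job arcs of $H_j$. Add in series a set of $n+1$ parallel arcs: job arcs of capacities $d_1,\dots,d_n$, and one arc of capacity $B$ without a job. The network is balanced with $F=3B$, and the loss in each period is the larger of the losses of the two parts. By Lemma~\ref{lem:obstructions}, a total loss of at most $2B$ requires $G$ to lose exactly $B$ in each period, and this is possible. So $\Lambda\leqslant2B$ if and only if the numbers $d_i$ split into two parts of sum $B$.
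\end{proof}

\begin{corollary}
Let $\mathcal G$ be a class of digraphs that contains the single arc and is closed under series and parallel composition. If every member of $\mathcal G$ is synchronous, the simultaneous schedule solves all balanced instances on $\mathcal G$. Otherwise the problem is NP-hard on these instances, even for $T=2$.
\end{corollary}

The synchronous digraphs are themselves closed under both compositions. Unless $\mathrm P=\mathrm{NP}$, they are therefore the largest class of this kind on which balanced instances can be solved in polynomial time.

\section{Future Work}\label{sec:future}

Proposition~\ref{prop:hard} needs a long time horizon, and we do not know the best ratio achievable in polynomial time when both $k$ and $T$ are small. The hard instances have at most $k$ job arcs on every path, but their serial-parallel width can be larger than $k$. So it also remains open whether a ratio below $k$ by a constant is possible, for all $T$, on balanced acyclic networks of serial-parallel width $k$.

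\end{document}
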